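# Aggregating Nonnegatively Correlated Subclasses into k Templates: A Cube Law and a Conditional Five-Halves Barrier

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper addresses the problem of replacing the $m$ subclass templates of a class by $k$ aggregate templates, so that the worst correlation between a subclass and its nearest aggregate is as large as possible. The subclass templates are unit vectors with nonnegative pairwise correlations. Both $k$ and the dimension are part of the input. If the optimal correlation is $\rho$, the classical guarantee is $2\rho^2-1$, which is void for $\rho\le1/\sqrt2$.**

**We give a polynomial time algorithm which attains correlation at least $\rho^3/4$, and also at least $\rho^2/(4\sqrt{1+\ln m})$, with no extra templates.**

**Our main result shows that the logarithm cannot be removed, unless NP has randomized quasi-polynomial time algorithms. Under this assumption, for every fixed $\rho\le2^{-13}$, no efficient algorithm can guarantee more than $K\rho^{5/2}$, where $K$ is an absolute constant. The best exponent in a guarantee that depends only on $\rho$ thus lies between $5/2$ and $3$. Its exact value is left open.**

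Index Terms—**Template matching, maximin correlation, clustering, spherical $k$-center, hardness of approximation.**

## I. Introduction

CORRELATION based recognition is faster when the many subclass templates of a class are replaced by a few aggregate templates. Avi-Itzhak, Van Mieghem, and Rub [1] solved this problem for one aggregate, chosen to maximize the minimum correlation with the templates it replaces. In their character recognition experiment one aggregate per class was not always enough, so they split classes into clusters and aggregated each cluster separately. They gave no method for choosing the clusters. This paper asks how well the clusters can be chosen.

The problem is the $k$-center problem on the unit sphere. The farthest-first traversal of Gonzalez [14] at most doubles the optimal angle, and this is the guarantee used in recent work on covering by spherical caps [6]. It turns an optimal correlation $\rho$ into $2\rho^2-1$. Core-set methods [2] are nearly optimal, but take time exponential in $k$. The lower bound of Feder and Greene [13] is a factor $1.82$ in the radius for planar instances, which corresponds to $\rho$ near 1. A recent account of the Euclidean problem is given in [7].

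These results do not say what can be done in polynomial time when $\rho$ is small. That case arises, for example, in the kernel form of maximin aggregation [16]. A narrow Gaussian kernel produces unit vectors whose correlations are small and nonnegative.

We first show that nonnegativity, which is assumption A3 of [1], gives a guarantee of order $\rho^3$ for every $k$ and every dimension. A second bound, of order $\rho^2/\sqrt{\ln m}$, suggests that the true law is $\rho^2$. So does the usual encoding of a hypergraph by the normalized incidence vectors of its edges. An edge of size $D$ has correlation $D^{-1/2}$ with each of its vertices, and grouping the vertices $D$ at a time always attains $D^{-1}$. Our main result is that, under a standard complexity assumption, this square law fails by a polynomial factor.

The proof draws on several earlier ideas. Embedding covering problems in clustering problems follows Cohen-Addad, Karthik, and Lee [9]. Folding a cube by a Reed–Muller code is the idea of the short code [4], [5]. We use hypergraph containers [3], [17] in the form given by Campos and Samotij [8]. The new element is a family of templates which cancel their correlation with many prescribed neighbors, while all pairwise correlations stay nonnegative.

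Section II formulates the problem and Section III states the results. Section IV proves the algorithm correct. Section V constructs the hard template sets, and Section VI establishes their properties. We conclude in Section VII.

## II. Problem Formulation

Let $S$ be a set of $m$ template vectors. We use the assumptions of [1]:

- A1. The vectors in $S$ are linearly independent.
- A2. Every vector in $S$ has unit norm.
- A3. Any two vectors in $S$ have a nonnegative inner product.

The optimal correlation with $k$ aggregate templates is

$$\rho_k(S)=\max_{\|x_1\|=\cdots=\|x_k\|=1}\ \min_{t\in S}\ \max_{1\le i\le k}\ x_i\cdot t. \tag{1}$$

The input consists of $k$ and the correlation matrix $C$ of $S$, with rational entries. The output is a partition of $S$ into at most $k$ groups, each represented by its maximin template.

For one aggregate, $\rho_1(A)$ is the least norm of a point in the convex hull of $A$. This standard fact is also a consequence of [1, Theorem 3]. Hence $\rho_1(A)^2$ can be computed in polynomial time [15]. We call

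$$w(A)=\rho_1(A)^{-2}$$

the *load* of $A$. It is finite by A2 and A3.

Quasi-polynomial time means time $2^{(\log n)^{O(1)}}$ on inputs of size $n$.

## III. Main Results

**Theorem 1 (Cube Law):** *Assume A2 and A3, and let $\rho=\rho_k(S)$. The following algorithm runs in polynomial time and returns at most $k$ templates whose worst case correlation is at least*

$$\frac{\rho^2}{4}\max\left\{\rho,\ \frac1{\sqrt{1+\ln m}}\right\}. \tag{2}$$

Step 1: Order $S$ as $q_1,\dots,q_m$, where $q_{j+1}$ minimizes $\max_{i\le j}q_i\cdot t$ over $t\in S$. For each $j$, partition $S$ into cells by assigning every template to its most correlated vector among $q_1,\dots,q_j$.

Step 2: For each positive entry $\theta_0$ of $C$, form a further partition. While the set $U$ of unassigned templates is nonempty, choose $q\in U$ and $\theta\ge\theta_0$ to maximize $\theta^2\,|\{t\in U:t\cdot q\ge\theta\}|$, and make this set a cell.

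Step 3: For each partition, deal the cells into $k$ groups. Each cell goes to a group in which the sum of the cell loads is currently smallest.

Step 4: Compute the maximin template of each nonempty group. Return the best solution found.

**Theorem 2 (Main Result):** *Let $K=40000$ and fix $0<\rho\le2^{-13}$. Unless every problem in NP has a bounded-error randomized quasi-polynomial time algorithm, no such algorithm can distinguish*

$$\rho_k(S)\ge\rho\qquad\text{from}\qquad\rho_k(S)\le K\rho^{5/2},$$

*where $k$ is part of the input and $S$ satisfies A1–A3.*

In particular, under this assumption no polynomial time algorithm can guarantee a correlation above $K\rho^{5/2}$ whenever $\rho_k(S)\ge\rho$. The constants have not been optimized.

## IV. Proof of the Cube Law

### A. Merging Cells

**Lemma 1 (Subadditivity):** *Under A2 and A3, $w(A\cup B)\le w(A)+w(B)$.*

Proof: A point of the convex hull of $A\cup B$ has the form $\theta x+(1-\theta)y$, with $x$ and $y$ in the convex hulls of $A$ and $B$. By A3, $x\cdot y\ge0$. Its squared norm is therefore at least

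$$\frac{\theta^2}{w(A)}+\frac{(1-\theta)^2}{w(B)}\ge\frac1{w(A)+w(B)}.\qquad\square$$

### B. Explanation and Proof of the Algorithm

Suppose that the cell loads of a partition sum to $W$, and that each is at most $4/\rho^4$. By Lemma 1, every group formed in step 3 then has load at most

$$W/k+4/\rho^4. \tag{3}$$

We show that steps 1 and 2 each produce such a partition with small $W$. Fix an optimal partition of $S$ into $k$ clusters.

In step 1, let $h=\lfloor2/\rho^2\rfloor$ and $j=\min(m,kh)$. Suppose some template has correlation below $\rho^2/2$ with all of $q_1,\dots,q_j$. Then $j=kh$, and $q_1,\dots,q_{j+1}$ have pairwise correlations below $\rho^2/2$. Some $h+1$ of them lie in one optimal cluster, so their mean has norm at least $\rho$. This gives $\rho^2\le1/(h+1)+\rho^2/2$, contrary to the choice of $h$. Thus every cell has load at most $4/\rho^4$, and $W\le8k/\rho^6$.

In step 2, let $\theta_0$ be the least entry of $C$ which is at least $\rho^2/2$. The optimal clusters split $U$ into sets $U_i$. The correlations of the ordered pairs within $U_i$ sum to at least $\rho^2|U_i|^2$, and those below $\theta_0$ contribute at most $\rho^2|U_i|^2/2$. Since $\sum|U_i|^2\ge|U|^2/k$, some $q\in U$ satisfies

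$$\sum_{t\in U,\ t\cdot q\ge\theta_0}t\cdot q\ \ge\ \frac{\rho^2|U|}{2k}.$$

Let $F$ be the maximum attained in step 2. For $\theta\ge\theta_0$, at most $F/\theta^2$ terms of this sum reach $\theta$. The sum is therefore at most

$$\frac F{\theta_0}+\int_{\theta_0}^1\frac{F}{\theta^{2}}\,d\theta\le\frac{4F}{\rho^2}.$$

Hence $F\ge\rho^4|U|/(8k)$, and the chosen cell $A$ has

$$w(A)\le\theta^{-2}=\frac{|A|}{F}\le\frac{8k}{\rho^4}\cdot\frac{|A|}{|U|}.$$

Each cell has load at most $\theta_0^{-2}\le4/\rho^4$, and summing over the cells gives $W\le8k(1+\ln m)/\rho^4$.

By (3), the best solution has all group loads at most $12\rho^{-4}\min\{\rho^{-2},1+\ln m\}$. This proves Theorem 1. □

## V. Construction of the Hard Template Sets

### A. Outline and Constants

The construction uses *sites*, which are candidate aggregates, and *lines* of sites, which carry the subclass templates. A template has correlation about $\varepsilon$ with each of $D=\varepsilon^{-3}$ marked sites on its line. There will be about one aggregate for every $D$ marked sites, and choosing the right sites will be hard.

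There are two ways to avoid this choice. One is to merge $D$ sites into each aggregate, which gives correlation $\varepsilon/\sqrt D=\varepsilon^{5/2}$. The other is to use a line as an aggregate, which gives correlation $\varepsilon^2$ with every line meeting it. About $\varepsilon^{-1}$ lines can be merged before this falls to $\varepsilon^{5/2}$. A typical line then meets about $\varepsilon^{-1}D=\varepsilon^{-4}$ of the lines in use. Each can be cancelled by a negative component of length $\varepsilon^2$, and these components together have bounded length. This balance produces the exponent $5/2$.

Let $\varepsilon$ be the power of $1/2$ with $4\rho\le\varepsilon<8\rho$, so that $\varepsilon\le2^{-10}$. Set

$$a=\varepsilon^2,\quad D=\varepsilon^{-3},\quad J=\frac1{2\varepsilon},\quad T=\varepsilon^{-5},\quad R=2T,\quad \gamma=200\,\varepsilon^{5/2},\quad\sigma=\frac\gamma\varepsilon.$$

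By a theorem of Erdős [11], there is a finite tournament in which, for any $J$ vertices, some other vertex beats them all. We call its vertices *colors* and denote their number by $\Gamma$. Let $\eta=1/(4\Gamma)$, and let $N\ge16D/\eta$ be a power of two. Lemma 8 will supply a constant $T_0$ depending only on $\varepsilon$ and $N$.

We use the following result of Dinur, Guruswami, Khot, and Regev [10]. For every $D\ge3$ and $\zeta>0$, it is NP-hard to distinguish $D$-uniform hypergraphs on $n$ vertices having a vertex cover of size at most $(1/(D-1)+\zeta)n$ from those having no independent set of size $\zeta n$. (The vertex weights in [10] are removed by duplicating vertices.) Thus we start from a hypergraph on a set $V$ of $n$ vertices, in one of two cases:

- YES: some set of at most $3n/(2D)$ vertices meets every edge.
- NO: every set of at least $\eta n/16$ vertices contains an edge.

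Let $\lambda$ be the largest power of $1/4$ not exceeding $n^{-10D}$, and let $L=\lambda^{-(D-1/2)}$. Then $L$ is a power of two, polynomial in $n$. Asymptotic notation refers to $n\to\infty$ with the constants above fixed.

### B. A Folded Cube

Let $\Sigma$ be a vector space of size $N$ over $\mathbf F_2$. The elements of $\Sigma^L$ are *words*, and the $L$ coordinates are *directions*. The weight of a word is its number of nonzero entries. The cube $\Sigma^L$ is too large, so we use a quotient which looks the same locally.

**Lemma 2 (Folded Cube):** *In quasi-polynomial time one can construct a quotient group $G=\Sigma^L/\mathcal N$ and a list of subgroups $H$ of $G$, each with a set of "free" directions, such that the following hold for $H$ drawn uniformly from the list.*

1) *No nonzero word of $\mathcal N$ has weight at most $4R$.*
2) *Any $R$ directions are free independently, each with probability $a$.*
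3) *A word of weight at most $R$ represents an element of $H$ if and only if all directions in its support are free.*
4) *An element with no representative of weight at most $R$ lies in $H$ with probability at most $a^R$.*

Proof: Write $L=2^j$ and $a=2^{-s}$, and identify the directions with the points of $\mathbf F_2^j$. Let $e=2^{R+1}$, and let $P$ be the space of polynomial functions of degree at most $e$. For a word $w$ and a function $g$, put $\langle w,g\rangle=\sum_ug(u)w(u)$. Define

$$\operatorname{Ann}(w)=\{g\in P:\langle w,g\,g_2\cdots g_e\rangle=0\text{ for all }g_2,\dots,g_e\in P\},$$

and let $\mathcal N$ consist of the words with $\operatorname{Ann}(w)=P$. An element of $G$ is determined by its pairings with the monomials of degree at most $e^2$, so $\log|G|=j^{O(1)}$.

For each choice of $h_1,\dots,h_s\in P$, let $H$ consist of the $w$ with all $h_i\in\operatorname{Ann}(w)$. Call $u$ free if all $h_i(u)=0$. Polynomials in $P$ take arbitrary prescribed values on any $e$ points. Thus, if $w$ has weight at most $e$, then $\operatorname{Ann}(w)$ consists of the polynomials vanishing on its support. This gives 1), 2), and 3).

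In general, $w\in H$ has probability $a^d$, where $d$ is the codimension of $\operatorname{Ann}(w)$. To prove 4), we assume $d\le R$ and find a representative of weight at most $d$.

Let $\Phi$ be the $d$-dimensional space of linear functionals vanishing on $\operatorname{Ann}(w)$. Let $\Pi$ be a projection of $P$ with kernel $\operatorname{Ann}(w)$. For every $u$, the functional $g\mapsto(\Pi g)(u)$ belongs to $\Phi$. Collecting equal functionals gives

$$\langle w,g_1\cdots g_e\rangle=\langle w,\Pi g_1\cdots\Pi g_e\rangle=\sum_{\varphi\in\Phi-\{0\}}b_\varphi\,\varphi(g_1)\cdots\varphi(g_e), \tag{4}$$

with coefficients $b_\varphi\in\Sigma$.

Fix $\varphi$ with $b_\varphi\ne0$. For each other nonzero $\varphi'\in\Phi$ there is a polynomial on which $\varphi=1$ and $\varphi'=0$. Multiplying these, and padding with factors on which $\varphi=1$, gives a product $h$ of $e-2$ factors such that

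$$\langle w,gg'h\rangle=b_\varphi\,\varphi(g)\varphi(g')\quad\text{for all }g,g'\in P.$$

Thus $\varphi(g)\varphi(g')$ depends only on $gg'$. The identity $g\cdot g=g\cdot1$ gives $\varphi(1)=1$. It follows that $\varphi(gg')=\varphi(g)\varphi(g')$ whenever $gg'\in P$. Applied to monomials, this shows that $\varphi$ is evaluation at a point.

By (4), $w$ has a representative supported on fewer than $2^d\le e$ points whose evaluations belong to $\Phi$. These evaluations are linearly independent, so there are at most $d$ of them. □

The elements of $G$ are the *sites*. A *subcube* of dimension $d$ is obtained from a site by varying $d$ fixed coordinates. A *line* is a subcube of dimension one. Distinct lines with the same direction are *parallel*.

By 1), subcubes of dimension at most $4R$ are ordinary cubes $\Sigma^d$, and two distinct lines share at most one site. We write $\delta(\ell,\ell')$ for the least dimension of a subcube containing two lines.

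A *bucket* is an entry $H$ of the list together with one of its cosets. Each bucket has measure equal to the reciprocal of the length of the list. Our vectors are real functions on the buckets, with the corresponding inner product.

Let $f_c$ and $f_\ell$ be the indicators of the buckets containing a site $c$ or a line $\ell$. Then $\|f_c\|^2=1$ and $\|f_\ell\|^2=a$. For distinct lines, $f_\ell\cdot f_{\ell'}\le a^2$. For distinct sites, $f_c\cdot f_{c'}$ equals $a$ if they are collinear, and is at most $a^2$ otherwise.

Finally, split the directions into $4\Gamma^2T_0$ *classes* of nearly equal size, and give $4\Gamma T_0$ classes to each color. A line has the class and color of its direction.

### C. Marked Sites

Select each pair in $\Omega=G\times V$ independently with probability $\lambda/n$. A selected pair $(c,v)$ is a *mark* at site $c$ with label $v$. Put

$$n_0=\lambda|G|,\qquad k=\lceil2n_0/D\rceil.$$

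Since $|G|\ge L$, we have $n_0\to\infty$, and $k\le3n_0/D$ for large $n$.

Delete every mark that lies in a subcube of some dimension $0\le d\le R$ containing more than $d(D-\frac12)$ other marks.

**Lemma 3 (Sparsity):** *After the deletion, a subcube of dimension $d\le R$ contains at most $1+d(D-\frac12)$ marks. With probability $1-o(1)$, between $0.9n_0$ and $2n_0$ marks remain.*

Proof: The first claim holds by construction. A given mark is deleted with probability at most

$$\sum_{d=0}^RL^d\,(N^d\lambda)^{\lfloor d(D-1/2)\rfloor+1}=O(\lambda^{1/2}).$$

The second claim follows from the inequalities of Markov and Chernoff. □

In particular, a site has at most one mark, and a line has at most $D$. A line is *rich* if it has $D$ marked sites whose labels form an edge of the hypergraph.

**Lemma 4 (Rich Lines are Unavoidable):** *In the NO case, the following holds with probability $1-o(1)$. For every class, every set of at least $\eta n_0$ marked sites contains all the marked sites of some rich line of that class.*

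Proof: We use two results for a hypergraph on $\Omega$. A $\pi$-random subset retains each element independently with probability $\pi$.

- By [8, Theorem B], for $0<\pi\le\alpha<1$ there is a family of *containers*, indexed by subsets of $\Omega$ of size at most $\pi|\Omega|/\alpha$. Every independent set lies in a container. A $\pi$-random subset of any container is independent with probability at least $(1-\pi)^{\alpha|\Omega|}$.
- By Janson's inequality [8, Theorem 2.1], a $\pi$-random set contains no member of a given family of edges with probability at most $\exp(-\mu^2/(2\Delta))$. Here $\mu=\sum_A\pi^{|A|}$, and $\Delta=\sum\pi^{|A\cup B|}$ over ordered intersecting pairs, including $A=B$.

Fix a class, with $L'=\Theta(L)$ directions. Take as edges the sets of $D$ pairs whose sites are distinct and lie on a line of this class, and whose labels form an edge. Set

$$\pi=(L')^{-1/(D-1)}=O(\lambda n^{-5}),\qquad\alpha=\frac{\eta}{40N(D+1)n}.$$

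Suppose a container has density at least $\eta/4$ in $\Omega$. For at least an $\eta/8$ fraction of the $L'|G|/N$ lines $\ell$ of the class, it has density at least $\eta/8$ in $\ell\times V$. On such a line, at least $(\eta/8-D/N)n\ge\eta n/16$ labels each occur at $D$ or more sites. These labels contain an edge, whose vertices can be placed at distinct sites.

Choose one resulting edge on each such line. Two chosen edges share at most one element, and each element belongs to at most $L'$ of them. Since $L'\pi^{D-1}=1$, we get

$$\mu\ge\frac{\eta\pi|G|}{8N},\qquad\Delta\le(D+1)\mu.$$

A $\pi$-random subset of the container is therefore independent with probability at most

$$\exp\left(-\frac{\eta\pi|G|}{16N(D+1)}\right)<e^{-2\pi\alpha|\Omega|}\le(1-\pi)^{\alpha|\Omega|},$$

a contradiction.

Thus every container has density below $\eta/4$. By Chernoff's inequality, it receives $\eta n_0$ or more marks with probability $e^{-\Omega(n_0)}$. The logarithm of the number of containers is $O(\pi n^2|G|\log n)=o(n_0)$.

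A union bound over containers and classes shows that, with probability $1-o(1)$, every set of at least $\eta n_0$ marks contains an edge for each class. If these marks survived the deletion, the corresponding line is rich. □

The next definition is needed only to secure A3. A line is *thick* if it has at least $\sqrt D+2$ marked sites. A line $q$ is *usable* at a marked site $c\in q$ if $q$ is thick, and no other thick line through $c$ meets a rich line parallel to $q$.

**Lemma 5:** *Any line is unusable at no more than $\sqrt D+2$ of its marked sites.*

Proof: We may assume that the line $q$ is thick and is unusable at $y\ge1$ sites. At each, choose another thick line meeting a rich line parallel to $q$. These $y$ thick lines are pairwise disjoint, since they have different coordinates along $q$. Suppose they use $d$ directions, where $d\le y\le D$.

Keep one of the rich lines for each of these directions. The $d$ rich lines are pairwise disjoint, and each chosen thick line meets at most one of them. All these lines lie in a subcube of dimension $d+1$. Lemma 3 gives

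$$dD+y\sqrt D\le1+(d+1)(D-\tfrac12)\le dD+D.$$

Hence $y\le\sqrt D$. □

### D. The Templates

Let $\ell$ be a rich line. A *cancellation system* for $\ell$ assigns to each marked site $c\in\ell$ a set $Q(c)$ of at most $J$ lines through $c$. Each must be usable at $c$, and its color must be beaten by the color of $\ell$. In particular, its direction differs from that of $\ell$. At unmarked sites we put $Q(c)=\emptyset$.

Let $\kappa=a/(1+\varepsilon)$. For each rich line and each cancellation system, define $p=z/\varepsilon$, where on a bucket $B$

$$z(B)=\begin{cases}1&\text{if }\ell\subseteq B,\\ -\kappa&\text{if }\ell\not\subseteq B\text{ and }B\text{ contains a line of some }Q(c),\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

Then $\|p\|^2\le1+\kappa^2DJ\le2$. The corresponding template is

$$t_p=\tfrac12\,p+\varepsilon^3e_0+\theta_pe_p. \tag{6}$$

Here $e_0$ and the $e_p$ are new orthonormal vectors, one $e_p$ for each template, and $0<\theta_p\le1$ makes the norm one.

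Let $S$ be the set of these templates. It satisfies A1 and A2. A rich line has $L^{O(1)}$ cancellation systems, so the rational matrix $C$ can be computed in quasi-polynomial time.

## VI. Properties of the Construction

### A. Pairwise Correlations

Given $Q(c)$, let $g_c$ be the indicator of the buckets containing a line of $Q(c)$, and put

$$v_c=f_c-(1-\varepsilon)g_c.$$

Let $\xi$ indicate that the direction of $\ell$ is free. On the bucket containing a site $c\in\ell$, we have $z=\xi-\kappa(1-\xi)g_c$. The value of $g_c$ does not depend on $\xi$, and $(1-a)\kappa=(1-\varepsilon)a$. Averaging over $\xi$ alone therefore gives

$$E_\xi\,z=a\,v_c. \tag{7}$$

**Lemma 6 (Correlations):** *Let $p,p'$ be built on the rich lines $\ell,\ell'$, with systems $Q,Q'$.*

1) *Always $p\cdot p'\ge-4\varepsilon^6$. Hence $S$ satisfies A3.*
2) *If $\delta(\ell,\ell')\ge4$, then $p\cdot p'\le2\varepsilon^5$.*
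3) *If $\ell\ne\ell'$ meet at $c$ and $Q(c)=Q'(c)$, then $p-\varepsilon v_c$ and $p'-\varepsilon v_c$ are orthogonal, and have squared norms at most $2$.*

Proof: Write $\delta=\delta(\ell,\ell')$.

*Distant lines.* If $\delta\ge9$, the buckets containing a given site of $\ell$ and a given site of $\ell'$ have measure at most $a^7$. The function $z$ is bounded by one in absolute value and is supported on buckets containing a marked site of $\ell$. Hence $|p\cdot p'|\le D^2a^6=\varepsilon^6$.

From now on $\delta\le8$. Every calculation below involves at most $2J+8\le R$ directions, which are free independently.

*Equal directions.* On a bucket meeting both lines, $z$ and $z'$ are both one or both nonpositive. Thus $p\cdot p'\ge0$. The buckets where both equal one have measure $a^\delta$. Those where both are negative have measure at most $Da^{\delta-1}$. For $\delta\ge4$ this gives $p\cdot p'\le a^3+Da^4\le2\varepsilon^5$.

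*Different directions $u,u'$.* The lines have a unique closest pair of sites $c\in\ell$, $c'\in\ell'$. These differ in a set $I$ of $\delta-2$ directions, which contains neither $u$ nor $u'$. By Lemma 2, any bucket meeting both lines contains $c$ and $c'$. Hence

$$z\cdot z'=a^{|I|}\,E[zz'], \tag{8}$$

where the functions are evaluated on the bucket containing $c$, and the expectation is conditioned on all of $I$ being free.

We have $|z|\le\xi+a$ and $|z'|\le\xi'+a$. If $|I|\ge2$, it follows that $|p\cdot p'|\le4a^3=4\varepsilon^6$. This completes 2), and leaves only $|I|\le1$ in 1).

Two colors cannot beat each other. After exchanging the lines if necessary, we may assume that no line of $Q'(c')$ has direction $u$. Then $z'$ does not depend on $\xi$, and (7) gives $E[zz']=aE[v_cz']$.

If no line of $Q(c)$ has direction $u'$, we can also average over $\xi'$. With $v'_{c'}$ defined from $Q'$, we obtain

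$$E[zz']=a^2E[v_c\,v'_{c'}]\ge0. \tag{9}$$

Otherwise, let $q\in Q(c)$ have direction $u'$. We claim that no line of $Q'(c')$ has its direction in $I$. Such a line would be thick and would join $c$ to the rich line $\ell'$, which is parallel to $q$. Then $q$ would not be usable at $c$.

It follows that $z'$ is negative with conditional probability at most $Ja=\varepsilon/2$. Since $\varepsilon\le v_c\le1$ on the bucket containing $c$,

$$E[v_cz']\ge\varepsilon a-\kappa\varepsilon/2\ge0.$$

This proves the inequality in 1). By (6), distinct templates have correlation $\frac14p\cdot p'+\varepsilon^6\ge0$.

In case 3), $I$ is empty and neither $u$ nor $u'$ is a direction of $Q(c)$. Equations (8) and (9) give $p\cdot p'=\varepsilon^2\|v_c\|^2$. Equation (7) gives $p\cdot v_c=p'\cdot v_c=\varepsilon\|v_c\|^2$. Expanding the inner products proves 3). □

### B. The Reach of One Aggregate Template

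Fix any $k$ aggregate templates. For each, consider its projection $x$ on the space of functions on buckets, so that $\|x\|\le1$.

Call a line $q$ *heavy* if $x\cdot f_q\ge\sigma/10$ for at least one of these projections. If one $x$ makes $h$ lines heavy, summing their vectors gives $h^2\sigma^2/100\le ha+h^2a^2$. Since $a^2\le\sigma^2/200$,

$$h\le\frac{200a}{\sigma^2}=\frac{J}{100}. \tag{10}$$

From now on, $Q(c)$ is the set of all heavy lines through the marked site $c$. Call $c$ *regular* if $|Q(c)|\le J$ and every line of $Q(c)$ is usable at $c$. An aggregate *serves* a regular site $c$ if its projection satisfies $x\cdot v_c\ge\sigma/2$.

**Lemma 7:** *An aggregate serves at most $D/1000$ regular sites.*

Proof: Let $M=\lceil20/\sigma^2\rceil=\lceil D/2000\rceil\le D/1000$. Suppose that $x$ serves a set $Z$ of $M$ sites. Call a line *long* if it contains at least $4\sqrt M$ sites of $Z$.

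Any $y$ long lines cover at least $4y\sqrt M-y^2/2$ sites of $Z$. Taking $y=\lfloor\sqrt M/2\rfloor+1$ shows that there are at most $\sqrt M/2$ long lines. Thus at most $M/8$ sites lie on two of them. Remove these sites, leaving $Z'$.

For $c\in Z'$, put $r_c=v_c-f_q$ if $c$ lies on a long line $q$ which is not heavy. Otherwise put $r_c=v_c$. In both cases $|r_c|\le f_c$ pointwise, and $x\cdot r_c\ge0.4\sigma$. Therefore

$$\Big\|\sum_{c\in Z'}r_c\Big\|\ge0.35\,\sigma M. \tag{11}$$

We now bound $r_c\cdot r_{c'}$ for distinct sites of $Z'$.

- If they are not collinear, it is at most $a^2$.
- If they lie on a long heavy line, both functions equal $\varepsilon$ on the buckets containing that line. The inner product is $\varepsilon^2a$.
- If they lie on a long line which is not heavy, then $r_c=-(1-\varepsilon)g_c$ on those buckets. The inner product is at most $Ja^2$.
- If they lie on a line which is not long, it is at most $a$.

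The first three bounds are at most $\varepsilon^3$. To count pairs of the last kind, let $d_c$ be the number of other sites of $Z$ joined to $c$ by a line which is not long. At least $d_c(d_c-4\sqrt M)$ ordered pairs of these neighbors lie on different lines through $c$. Such a pair differs in two coordinates, so it arises from at most two sites $c$. Hence

$$\sum_{c\in Z}d_c(d_c-4\sqrt M)\le2M^2.$$

By convexity, the mean of the $d_c$ is at most $5\sqrt M$. Since $5a\sqrt M\le1$, we obtain

$$\Big\|\sum_{c\in Z'}r_c\Big\|^2\le M+5aM^{3/2}+\varepsilon^3M^2\le2M+\frac{\sigma^2M^2}{40000}.$$

Together with (11), this gives $M\le17/\sigma^2$, a contradiction. □

Call a site *good* if it is regular and no aggregate serves it. A rich line is a *candidate* if all its marked sites are good, and its color beats the color of every heavy line through them. For a candidate $\ell$, the sets $Q(c)$ form a cancellation system. They define a vector $p_\ell$ and a template $t_\ell\in S$. An aggregate *covers* the candidate if its correlation with $t_\ell$ is at least $\gamma$.

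**Lemma 8:** *An aggregate covers at most $T_0$ candidates, where $T_0$ depends only on $\varepsilon$ and $N$.*

Proof: The aggregate has a component of magnitude at least $\gamma/4$ along at most $16/\gamma^2$ of the vectors $e_p$. Discard the corresponding candidates. Since $\varepsilon^3\le\gamma/4$, equation (6) gives $x\cdot p_\ell\ge\gamma$ for every other covered candidate.

If $h$ of these have $\delta\ge4$ pairwise, Lemma 6 gives $h^2\gamma^2\le2h+2\varepsilon^5h^2$, so $h<T$. By Ramsey's theorem, it remains to bound families with $\delta\le3$ pairwise.

Translate a site on one line of such a family to zero. Each line is then described by a word over $\Sigma\cup\{*\}$, with one $*$ marking its direction. Its support, counting the $*$, has size at most three.

Suppose the family is sufficiently large in terms of $T$ and $N$. The sunflower lemma [12] says that any sufficiently large family of sets of bounded size has a large subfamily whose pairwise intersections all coincide. With the pigeonhole principle, it gives $T$ lines whose supports consist of a common kernel and pairwise disjoint petals of equal size, and whose words agree on the kernel.

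The petals are nonempty because the lines are distinct. A subcube containing two of the lines must vary every coordinate of both petals. Since $\delta\le3$, each petal has size one. All $T$ lines therefore lie in a subcube of dimension at most $T+2$.

If the $*$ is in the kernel, the lines are disjoint. Otherwise they pass through a common site $c$ and are disjoint away from it. Unless they have a common marked site, Lemma 3 gives

$$TD\le1+(T+2)(D-\tfrac12).$$

This means $T\le4D$, which is false.

Thus they have a common marked site $c$, and $c$ is good. Each of the $T$ lines then satisfies

$$x\cdot(p_\ell-\varepsilon v_c)\ge\gamma-\varepsilon\sigma/2=\gamma/2.$$

By Lemma 6 these vectors are orthogonal, with squared norms at most two. Bessel's inequality gives $T\le8/\gamma^2$, which is also false. □

### C. Proof of the Main Result

We have shown that $S$ satisfies A1–A3 and is constructed in quasi-polynomial time.

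*The YES case.* By Chernoff's inequality, with probability $1-o(1)$ at most $k$ marks have labels in the vertex cover. Use the vectors $f_c$ of their sites as aggregates. Every rich line contains one of these sites $c$. By (7), every template built on that line satisfies

$$f_c\cdot t_p=\frac\varepsilon2\,f_c\cdot v_c\ge\frac\varepsilon2(1-Ja)\ge\frac\varepsilon4\ge\rho.$$

*The NO case.* Assume the conclusions of Lemmas 3 and 4, which hold with probability $1-o(1)$. Fix any $k$ aggregates. We count the marked sites which are not good.

By (10) there are at most $kJ/100$ heavy lines, each with at most $D$ marked sites. Hence at most $kD/100\le0.03n_0$ marked sites lie on more than $J$ heavy lines.

By Lemma 5, the number of marked sites at which some heavy line is unusable is at most

$$\frac{kJ}{100}(\sqrt D+2)\le\frac{kD}{100}\le0.03n_0.$$

By Lemma 7, at most $0.003n_0$ sites are served. More than $n_0/2$ good sites remain.

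For each good site $c$, some color beats all the colors in $Q(c)$. One color therefore works for a set $X$ of at least $n_0/(2\Gamma)=2\eta n_0$ good sites. Every rich line of this color with all its marked sites in $X$ is a candidate.

By Lemma 8, at most $kT_0\le n_0T_0$ candidates are covered. The chosen color has $4\Gamma T_0$ classes, so one of them contains at most $\eta n_0$ covered candidates. Choose one marked site on each of these candidates and remove it from $X$.

At least $\eta n_0$ sites remain. By Lemma 4, they include all the marked sites of a rich line in that class. This line is a candidate and is not covered. Since the aggregates were arbitrary,

$$\rho_k(S)\le\gamma\le200\,(8\rho)^{5/2}\le K\rho^{5/2}.$$

An algorithm distinguishing the two cases of Theorem 2 would therefore decide an NP-hard problem in randomized quasi-polynomial time. This proves Theorem 2. □

**Corollary 1 (Extra Templates):** *Under the hypotheses of Theorem 2, and for any positive integer $\beta$, no randomized quasi-polynomial time algorithm using $\beta k$ aggregates can guarantee a correlation above $K\sqrt\beta\,\rho^{5/2}$ whenever $\rho_k(S)\ge\rho$.*

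Proof: Merging clusters $\beta$ at a time and applying Lemma 1 gives $\rho_{\beta k}(S)\le\sqrt\beta\,\rho_k(S)$. □

Under these hypotheses, reaching a fixed multiple of $\rho^2$ requires $\beta=\Omega(1/\rho)$. Step 1 of the algorithm reaches $\rho^2/2$ with $\beta=\lfloor2/\rho^2\rfloor$.

The construction also gives a geometric statement which needs no complexity assumption.

**Corollary 2 (Fractional Aggregation):** *For every $0<\rho\le2^{-13}$ there are $k$, a set $S$ satisfying A1–A3, and unit vectors with nonnegative weights of total at most $k$, such that the following hold. Each template in $S$ has correlation at least $\rho$ with vectors of total weight at least one. Nevertheless, $\rho_k(S)\le K\rho^{5/2}$.*

Proof: Start from a large complete $D$-uniform hypergraph, which is in the NO case. Give weight $1/D$ to $f_c$ for each marked site. There are at most $2n_0$ such sites, and every rich line has $D$ of them. □

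## VII. Conclusion

We have studied the aggregation of nonnegatively correlated subclass templates into a prescribed number of maximin templates. Let $\psi(\rho)$ be the supremum of the correlations that can be guaranteed in polynomial time, for arbitrary $k$ and dimension, whenever the optimum is at least $\rho$. For $\rho\le2^{-13}$ we have shown that

$$\tfrac14\,\rho^3\le\psi(\rho)\le K\rho^{5/2}.$$

The lower bound is unconditional. The upper bound assumes that NP has no randomized quasi-polynomial time algorithms, and it excludes the square law.

The two exponents do not match, and we have not determined the exact one. The hard templates have nonnegative correlations, but some of their coordinates are negative. Whether the square law also fails for coordinatewise nonnegative templates, such as gray scale images, remains open.
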